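# On-the-fly certification of particle smoothers over long model-generated records, without stability assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-uniform error bounds for particle smoothers rest on stability assumptions whose constants are rarely known. We replace these assumptions by three tests computed during the run. We assume that the observations are drawn from the model, and that a minorization of the transition density and an upper bound on the likelihood are available. Uniformly over such models, and for horizons up to $\exp(N^\gamma)$ with $N$ particles, it is unlikely that the tests pass while fixed-lag estimates of bounded local functions are inaccurate. Improving the particles by independent Markov chains, whose length is chosen from the run, then gives a confidence interval with the variance of independent sampling. The probability of returning a wrong interval is asymptotically at most the nominal one. When likelihood ratios are bounded, the tests pass over such horizons for strongly mixing signals and stable scalar Gaussian autoregressions.

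## 1. Introduction

A hidden Markov model consists of a Markov chain $(X_t)$ on a space $\mathbb X$ and of observations $(Y_t)$. The chain has initial law $\chi$ and a kernel $M$ with density $m$. Given the chain, the observations are independent with densities $g(X_t,\cdot)$. We want expectations under the smoothing distribution $\Pi$, the law of $X_{0:T}$ given the record $Y_{0:T}$.

The ancestral lines of a particle filter approximate $\Pi$, but they coalesce. Dubarry and Douc (2011) restore their diversity by moving them independently with Metropolis-within-Gibbs passes. For fixed $T$ and geometrically ergodic passes, they show that a number of passes proportional to $\ln N$ gives the central limit theorem of independent sampling. One run then yields a confidence interval. However, the required number of passes depends on an unknown rate, and the user is not warned when the filter has lost part of the distribution.

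Later work follows two lines. Single-run variance estimators were developed by Chan and Lai (2013), Lee and Whiteley (2018), Olsson and Douc (2019) and Cérou et al. (2026). The resulting intervals are justified as $N\to\infty$ with the model and the horizon fixed. Time-uniform bounds were obtained under strong mixing by Del Moral and Guionnet (2001) and Douc et al. (2011). They were extended to non-compact spaces, under drift, local Doeblin or confinement conditions, by Whiteley (2013), Douc et al. (2014), Del Moral and Gerber (2026) and Del Moral et al. (2026). Neither line tells from a given run whether its error bar can be trusted. Chatterjee and Diaconis (2018) show that natural diagnostics can fail even for importance sampling.

Can a particle filter verify its own stability, over a record so long that its genealogy has collapsed many times? We show that it can if the record is drawn from the model, and if a minorization of $m$ and a bound on $g$ are known. The guarantees concern bounded functions of a window of consecutive states. They involve no drift condition, mixing rate or other model-dependent constant, and they depend on $T$ only through $\ln T$. We know of no earlier result of this kind.

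Several ingredients are borrowed. We use the splitting of Nummelin (1978), in the retrospective form of Mykland et al. (1995), and the fixed-lag smoother of Kitagawa and Sato (2001). The number of passes is chosen by a between-chain statistic, as in Gelman and Rubin (1992) and Margossian et al. (2025). The proof compares the filter with a truncated model, an idea found in Le Gland and Oudjane (2003), through a standard expansion in local errors (Del Moral, 2004). Averaging over model-generated data is used by Geweke (2004) to check samplers and by van Handel (2009) to study particle filters. What is new is a truncation that is stable by construction and whose loss of mass can be detected from the run.

Section 2 describes the algorithm and Section 3 states its properties. Section 4 gives examples, two of which show the limits of such diagnostics. Proofs are in the Appendix.

## 2. MH-improvement with on-the-fly tests

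The algorithm needs two inputs.

**(A1)** A function $\rho:\mathbb X\to[0,1]$ and a probability density $\nu$ are known such that $m(x,x')\ge\rho(x)\nu(x')$.

**(A2)** A function $\bar g$ with values in $(0,\infty)$ is known such that $g(x,y)\le\bar g(y)$.

Assumption (A1) is not a stability condition, since $\rho$ need not be bounded below. A poor choice only makes the tests fail. If $m$ is continuous and positive on $\mathbb R^d$, one may take $\nu$ uniform on a ball and let $\rho(x)$ be the minimum of $m(x,\cdot)/\nu$ on that ball.

We run the bootstrap filter and attach a *mark* to some particles. The particles $\xi_0^1,\dots,\xi_0^N$ are independent draws from $\chi$ and are all marked. At time $t\ge1$, each particle independently:

- picks a parent $x$ among the $\xi_{t-1}^j$, with probabilities proportional to $g(\xi_{t-1}^j,Y_{t-1})$;
- moves to $x'\sim M(x,\cdot)$;
- is marked with probability $\rho(x)\nu(x')/m(x,x')$.

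The marks do not affect the filter. The *root* of a particle is its most recent marked ancestor, possibly itself. Its *age* is the time elapsed since its root. The particles at time $t$ with a given root form a *family*.

Fix $N\ge3$ and an integer $R\ge2$. The tests at time $t$ are the following.

- **(T1)** $N^{-1}\sum_i g(\xi_t^i,Y_t)\ge\bar g(Y_t)/R$.
- **(T2)** Every particle has age less than $R$, and every family has at most $R$ members.
- **(T3)** For each $r$ with $(t-4R)^+\le r\le t$, at least $N/R$ particles have an ancestral line marked at both times $r$ and $t$.

Let $W_t=\{(t-R)^+,\dots,t\}$ and $\ell=\lceil16R^2\ln N\rceil$. The fixed-lag approximation $\hat\Pi_t$ is the weighted empirical law of the ancestral lines at time $(t+\ell)\wedge T$, restricted to the window $W_t$.

Now fix $t_0\le T$ and a function $h:\mathbb X^{W_{t_0}}\to[0,1]$. Let $Q$ be any Markov kernel on $\mathbb X^{W_{t_0}}$ that preserves the marginal of $\Pi$. It may depend on the record but not on the particles. An example is the backward pass of Dubarry and Douc, restricted to interior sites of the window. Fix $z>0$ and $\delta,\varepsilon\in(0,1)$, and put $\mathcal K=\{1,2,4,\dots,2^R\}$.

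**Algorithm 1.**

1. *Forward pass.* Run the marked filter up to time $T$. If a test fails, stop without an answer.
2. *Choice of $K$.* Draw $n=\lceil\sqrt N\rceil$ points from $\hat\Pi_{t_0}$ and start two independent $Q$-chains from each. Let $v_k$ be the empirical covariance of the $n$ pairs of values of $h$ after $k$ passes. Let $K$ be the smallest $k\in\mathcal K$ with $v_k\le\delta$. If there is none, stop without an answer.
3. *Improvement.* Draw $N$ new points from $\hat\Pi_{t_0}$ and move them independently by $Q^K$. Let $\hat h$ and $\hat\sigma^2$ be the empirical mean and variance of the values of $h$. Return
$$I=\Big[\hat h-\frac{z\hat\sigma+\varepsilon}{\sqrt N},\ \hat h+\frac{z\hat\sigma+\varepsilon}{\sqrt N}\Big].$$

The tests take $O(NR)$ operations per time step, and only one filter is run. When an interval is returned, Step 2 costs a fraction $O(N^{-1/2})$ of Step 3. For $t_0=T\le R$ and a pass over all sites, Step 3 is the improved Filter-Smoother of Dubarry and Douc.

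## 3. Properties of the algorithm

Our only probabilistic assumption is the following.

**(A3)** The record $Y_{0:T}$ is drawn from the model.

Probabilities refer to the record and the algorithm together. Let $\mathcal P$ be the event that all tests pass up to time $T$, and set
$$\Gamma=4R+\ln\{N(T+1)\}.$$
The letter $c$ denotes an absolute constant. It depends neither on the model nor on any input of the algorithm.

### 3.1. Deviation inequality

**Theorem 1.** *Assume (A1)–(A3). For $0\le t\le T$, let $f_t:\mathbb X^{W_t}\to[0,1]$ be measurable, possibly depending on the record. Then*
$$\mathbb P\Big[\mathcal P,\ \max_{0\le t\le T}|\hat\Pi_tf_t-\Pi f_t|>\Gamma^cN^{-1/2}\Big]\le\Gamma^cN^{-1/4}.$$

The proof is in Appendix B. The bound is useful whenever $R$ and $\ln T$ are at most $N^\gamma$, for an absolute $\gamma>0$.

The tests only inspect paths that the particles have visited. The difficulty is that other paths may fail to regenerate, or may gain a large weight, and they have $T\gg N$ opportunities to do so. We remove such paths from the model recursively. If the fractions removed add up to more than $N^{-3/4}$, some family of particles violates (T2) with high probability. Otherwise the true hidden path is unlikely ever to be removed. By (A3), the removed paths are then unlikely to regain posterior mass, however long the record.

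### 3.2. Confidence intervals

The improvement passes remove the factor $\Gamma^c$ from the error. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Assume (A1)–(A3).*

*(i) We have*
$$\mathbb P[\,I\text{ is returned and }\Pi h\notin I\,]\le2\Phi(-z)+(1+z)\,\Gamma^c\,\frac{\delta^{1/2}+N^{-1/8}}{\varepsilon}.$$

*(ii) Outside an event of probability at most $\Gamma^cN^{-1/4}$, the event $\mathcal P$ implies*
$$|v_k-\mathrm{Var}_\Pi(Q^kh)|\le\Gamma^cN^{-1/4}\quad\text{for all }k\in\mathcal K,$$
*and also $|\hat\sigma^2-\mathrm{Var}_\Pi(h)|\le\Gamma^cN^{-1/4}$ if $I$ is returned.*

The proof is in Appendix C. For $\delta=N^{-1/5}$ and $\varepsilon=N^{-1/20}$, the last term in (i) is at most $2(1+z)\Gamma^cN^{-1/20}$. It tends to zero uniformly over all models and kernels $Q$, provided $R,\ln T\le N^\gamma$ for an absolute $\gamma>0$.

By (ii), the interval has asymptotically the width obtained from $N$ independent draws from $\Pi$. Moreover, Step 2 stops no later than the first $k\in\mathcal K$ with $\mathrm{Var}_\Pi(Q^kh)\le\delta-\Gamma^cN^{-1/4}$. No rate of convergence of $Q$ has to be known, or to exist.

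### 3.3. Passing the tests

The preceding results would be empty if the tests always failed. We consider two classes of signals.

**(S1)** $\sigma_-\nu(x')\le m(x,x')\le\sigma_+\nu(x')$ with $0<\sigma_-\le\sigma_+<\infty$, and $\rho\equiv\sigma_-$.

**(S2)** $X_{t+1}=\phi X_t+\sigma U_{t+1}$ is stationary, with $|\phi|<1$, $\sigma>0$ and independent standard normal $U_t$. We take $\nu=\mathcal N(0,\sigma^2/2)$ and $\rho(x)=2^{-1/2}\exp(-\phi^2x^2/\sigma^2)$.

Under (S2) the marking probability is $\exp\{-(x'+\phi x)^2/(2\sigma^2)\}\le1$, so (A1) holds.

**Theorem 3.** *Assume (A1) and (A2).*

*(i) Fix $T$, a record, and a model with $g>0$ and $\rho>0$. If $N\to\infty$, $R/\ln N\to\infty$ and $R=N^{o(1)}$, the tests pass with probability tending to one.*

*(ii) Assume also (A3), either (S1) or (S2), and $g(x,y)\ge\bar g(y)/\kappa$ for all $x,y$. There is a constant $C$, depending only on $\kappa$ and the parameters of the signal, such that*
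$$R\ge C[\ln\{N(T+1)\}]^C\quad\Longrightarrow\quad\mathbb P[\mathcal P]\ge1-\Gamma^c/N.$$

The proof is in Appendix D. In case (ii), the tests pass and Theorems 1 and 2 are informative for horizons up to $\exp(N^\gamma)$, where $\gamma>0$ now depends on the model.

## 4. Examples

### 4.1. Strongly mixing models

Take the setting of Theorem 3(ii) with (S1), and put $\varrho=\sigma_-/\sigma_+$. Let $h$ depend on one state $x_j$, and let $Q$ be a backward Gibbs pass over the sites within distance $p$ of $j$.

Each update dominates $\varrho^2$ times a fixed law. One pass therefore forgets the updated sites with probability at least $\varrho^{4p+2}$. The conditional forward and backward kernels of $\Pi$ dominate $\varrho$ times a fixed law, which bounds the influence of the other sites. Hence
$$\mathrm{Var}_\Pi(Q^kh)^{1/2}\le(1-\varrho^{4p+2})^k+2(1-\varrho)^p.$$

Choose the smallest $R$ allowed by Theorem 3(ii), with $\delta=\Gamma^{-2c-4}$ and $\varepsilon=1/\Gamma$. Then $p=O(\ln\Gamma)$ and $k=\Gamma^{O(1)}$ suffice in Step 2. As $N\to\infty$ with $\ln T\le N^\gamma$, an interval is returned with probability tending to one, and its asymptotic coverage is at least $1-2\Phi(-z)$. Counting each Gibbs update as one operation, the cost is $N(T+1)$ up to logarithmic factors.

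### 4.2. A static component

Weights and genealogy alone cannot give such guarantees on long records. Let $X_t=(\vartheta,U_t)$, where $\vartheta\sim\mathrm{Bernoulli}(p)$, the $U_t$ are i.i.d. and independent of $\vartheta$, and $g>0$ depends on the state only through $U_t$. Take $h=\vartheta$ and $t_0=T\ge3N\ln N$, so that $\Pi h=p$.

Given the weights, two distinct lines merge at each step with probability at least $1/N$. All lines therefore share one initial ancestor with probability at least $1-N^2e^{-T/N}\ge1-1/N$. Single-site passes cannot change $\vartheta$, so the estimate is then $0$ or $1$, with $\hat\sigma=0$.

Consider any rule based on the record, the weights, the parent indices and the values of $h$ in Steps 2 and 3. For $p=0$ the states are i.i.d. For $p=1/2$, the rule can be coupled to see exactly the same data with probability at least $(1-1/N)/2$. If it returns an interval excluding $1/2$ with probability tending to one when $p=0$, it is wrong with probability at least $1/2-o(1)$ when $p=1/2$.

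The marks supply the missing information. Under (A1), particles with one of the two values of $\vartheta$ are never marked after time $0$.

### 4.3. An atypical record

Assumption (A3) cannot be dropped. Let $X_t\equiv X_0\in\{0,1\}$ with $\chi(1)=N^{-2}$. Let the observations be binary, with $g(0,1)=1/2$ and $g(1,1)=2/3$. Take $\rho=\mathbf 1_{\{0\}}$, $\nu$ concentrated at $0$, $\bar g=1$ and $R=2$.

With probability at least $1-1/N$, all particles equal $0$ and all tests pass. Yet on the record $(1,\dots,1)$, we have $\Pi(X_T=1)\to1$ when $T/\ln N\to\infty$.

## 5. Conclusion

For model-generated data, and given (A1) and (A2), the stability of a particle filter can be tested instead of assumed. The tests remain valid long after the genealogy has collapsed. Independent improvement passes turn the resulting bound into an interval with the variance of independent sampling, and their number is chosen from the run.

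The results bound the probability of returning a wrong answer, not the error probability conditional on answering. They cover bounded functions of $R+1$ consecutive states. Passing over very long horizons is proved only for bounded likelihood ratios. Finally, the exponent $c$ produced by the proofs is large, so the bounds are not numerically useful at usual values of $N$. We report no experiments.

# Appendix

The constant $c$ may change from line to line. We may assume $N\ge\Gamma^{c_0}$ for a large absolute $c_0$, since the bounds are otherwise trivial. Put $\theta=\Gamma^{-5}$.

All times lie in $\{0,\dots,T\}$. In the proofs, the filter runs up to $T$ whatever the tests say, with equal weights if all weights vanish. The record is held fixed unless we say that we average over it. We write $g_t=g(\cdot,Y_t)$.

## A. The trimmed model

### A.1. Construction

A marked path is $e_{0:t}$, with $e_s=(x_s,b_s)\in\mathbb X\times\{0,1\}$ and $b_0=1$. If its last mark is at time $r$, its *tour* is $(r,x_{r:t})$. The kernel $\mathbf M$ appends $(x',1)$ with density $\rho(x_t)\nu(x')$, and $(x',0)$ with density $m(x_t,x')-\rho(x_t)\nu(x')$. Let $\mathbf M^\circ$ be the second, unmarked part. We mark the true hidden chain in the same way. Put $\nu_0=\chi$ and $\nu_r=\nu$ for $r\ge1$.

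Fix an integer $2\le B\le\Gamma$, and let $\eta_0$ be the law of $(X_0,1)$. Suppose that a law $\eta_t$ on paths $e_{0:t}$ and functions $G_0,\dots,G_{t-1}$ have been defined. Set
$$H_{t,t}=1,\qquad H_{s,t}=G_s\,\mathbf M^\circ H_{s+1,t}\quad(s<t).$$
A path $e_{0:t}$ with last mark at $r$ is *admissible*, written $e_{0:t}\in A_t$, if either $r=t$ or
$$e_{0:t-1}\in A_{t-1},\qquad t-r<B,\qquad H_{s,t}(e_{0:s})\le B\ \text{ for }r\le s<t.$$
Let $k_t=\eta_t(A_t^c)$ and $\gamma_t=\eta_t(g_t\mathbf 1_{A_t})$. Call the time $t$ *regular* if
$$\gamma_t\ge\bar g(Y_t)/B\qquad\text{and}\qquad\eta_t(b_rb_t)\ge1/B\ \text{ for }(t-B)^+\le r\le t.\tag{1}$$
In that case put
$$G_t=g_t\mathbf 1_{A_t}/\gamma_t\le B,\qquad\pi_tf=\eta_t(G_tf),\qquad\eta_{t+1}=\pi_t\mathbf M.$$
The construction stops at the first irregular time $\zeta$, with $\zeta=\infty$ if there is none. It has three elementary properties.

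**(P1)** By induction, $A_t$ and $k_t$ depend on the record only through $Y_{0:t-1}$. The functions $\mathbf 1_{A_t}$, $G_t$ and $H_{s,t}$ depend on a path only through its tour.

**(P2)** For $s\le t<\zeta$, we have $G_s\mathbf M^\circ(G_{s+1}\cdots\mathbf M^\circ G_t)\le B^2$. Indeed, this function is at most $BH_{s,t}$ and vanishes where $H_{s,t}>B$. Consequently $H_{s,t}\le B^2$ for $s\le t\le\zeta$.

**(P3)** Let $1\le r\le t$. Under $\pi_t$ or $\eta_t$, given $b_r=1$, the segment $e_{0:r-1}$ is independent of $e_{r:t}$ and has law proportional to $\rho(x_{r-1})\pi_{r-1}$. This holds because, by (P1), the path density factorizes on $\{b_r=1\}$.

Let $\mathcal A_t$ be the event that the true path is admissible at all times up to $t$. By Bayes' formula, $\pi_t$ is its law given $Y_{0:t}$ and $\mathcal A_t$. Likewise, $\eta_t$ is its law given $Y_{0:t-1}$ and $\mathcal A_{t-1}$.

### A.2. Stability

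For $s\le t<\zeta$, define $L_{t,t}f=f$ and $L_{s,t}f=\mathbf M(G_{s+1}L_{s+1,t}f)$. Then $\pi_sL_{s,t}=\pi_t$.

**Lemma 1.** *(i) Let $\psi$ be a function of $e_{0:d}$ with values in $[0,1]$, and let $u\ge d$. There is an interval of length at most $3e^{-(u-d)/B^2}$ that contains $\pi_t(\psi\mid e_{u:t})$ almost surely, for every $u\le t<\zeta$.*

*(ii) We have $L_{s,t}1\le2B^4$. If $f$ depends only on $e_{u:t}$, $|f|\le1$ and $\pi_tf=0$, then*
$$|L_{s,t}f|_\infty\le5B^4e^{-(u-s)^+/B^2}.$$
*These bounds hold on all paths, admissible or not.*

*Proof.* (i) For $d<r<\zeta$, let $U(r)=\eta_r(\psi\mid b_r=1)$. Let $I_n$ be the convex hull of the values $U(r)$ with $d+nB<r\le d+(n+1)B$.

Put $j=d+(n+1)B$ and take $j<r'\le j+B$. Under $\eta_{r'}(\cdot\mid b_{r'}=1)$, the last mark at or before $j$ lies in $(j-B,j]$. By (1), it equals $j$ with probability at least $1/B$. By (P3), $U(r')$ is the mean of $U$ at that mark. Hence $I_{n+1}\subset I_n$ and $|I_{n+1}|\le(1-1/B)|I_n|$.

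In the same way, $\pi_t(\psi\mid e_{u:t})$ is an average of values $U(r)$ with $r>u-B$, provided $u-d\ge B$. It thus lies in $I_n$ for $n=\lfloor(u-d)/B\rfloor-1$, and $|I_n|\le e^{-n/B}\le3e^{-(u-d)/B^2}$. For $u-d<B$ the claim is trivial.

(ii) Split $L_{s,t}f$ according to the first mark $r$ after $s$. Admissibility forces $r\le s+B$. The contribution of paths with no such mark is at most $B^2|f|_\infty$ by (P2), and is zero if $t-s\ge B$.

Suppose $f$ does not depend on $e_{0:r-1}$. By the factorization in (P3), the term of index $r$ equals
$$w_r(e_{0:s})\,\frac{\pi_t(fb_r)}{\eta_r(b_r)},$$
where $w_{s+1}=\rho$ and $w_r=\mathbf M^\circ(G_{s+1}\cdots\mathbf M^\circ(G_{r-1}\rho))\le B^2$. By (1), this term is at most $B^3|\pi_t(fb_r)|$ in absolute value.

Taking $f=1$ gives the first bound. This implies the second when $u-s<B$. When $u-s\ge B$, part (i) gives $|\pi_t(fb_r)|\le3e^{-(u-s-B)/B^2}$, and we sum over the $B$ values of $r$. $\square$

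### A.3. The particle system

Let $\eta_t^N$ be the empirical law of the marked ancestral lines at time $t$. Let $\pi_t^N$ be its version weighted by $g_t$. These are the lines of the actual filter, which trims nothing. Let $J_t$ be the number of inadmissible lines at time $t$, and set
$$\Delta_t=\eta_t^N-\pi_{t-1}^N\mathbf M,\qquad\Delta_0=\eta_0^N-\eta_0,\qquad a_t=\eta_t^N(g_t)/\gamma_t,$$
$$\Omega_t=\{|a_s-1|\le\theta\text{ and }J_s\le\sqrt N\text{ for all }s\le t\}.$$
The event $\Omega_{-1}$ is certain. A function is *local at time $t$* if it takes values in $[0,1]$ and depends only on $e_{u:t}$, with $t-u\le\Gamma^4$.

**Lemma 2.** *Fix at most $N^2(T+1)^2$ pairs $(t,f)$, with $f$ local at time $t$. Outside an event of probability at most $1/N$, (i) and (ii) hold for all these pairs, and (iii) holds for all $t$.*

*(i) If $t<\zeta$ and $\Omega_t$ holds, then $|\pi_t^Nf-\pi_tf|\le\Gamma^c/\sqrt N$.*

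*(ii) If $t\le\zeta$ and $\Omega_{t-1}$ holds, then $|\eta_t^Nf-\eta_tf|\le\Gamma^c/\sqrt N$.*

*(iii) If $t<\zeta$, $\Omega_{t-1}$ holds and $J_t\le\sqrt N$, then $\Omega_t$ holds.*

*Proof.* For bounded $f$,
$$a_t\pi_t^Nf=\pi_{t-1}^NL_{t-1,t}f+\Delta_t(G_tf)+\eta_t^N(g_t\mathbf 1_{A_t^c}f)/\gamma_t,$$
where the first term on the right is read as $\pi_0f$ if $t=0$. Iterating with $\bar f=f-\pi_tf$ gives
$$|\pi_t^N\bar f|\le\sum_{s=0}^t\frac{|\Delta_s(G_sL_{s,t}\bar f)|+B|L_{s,t}\bar f|_\infty J_s/N}{a_s\cdots a_t}.\tag{2}$$

On $\Omega_t$ we have $(a_s\cdots a_t)^{-1}\le e^{2\theta(t-s+1)}$. For local $f$, Lemma 1 therefore yields
$$\frac{|L_{s,t}\bar f|_\infty}{a_s\cdots a_t}\le15B^4e^{-(u-s)^+/(2\Gamma^2)}.\tag{3}$$

Given the past, the lines at time $s$ are i.i.d. For each fixed bounded $\psi$, Hoeffding's inequality gives $|\Delta_s\psi|\le2\Gamma|\psi|_\infty/\sqrt N$, except with probability $2e^{-2\Gamma^2}\le2\{N(T+1)\}^{-16}$. A union bound, (2) and (3) prove (i).

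For (ii), apply (i) to $\mathbf Mf$ and Hoeffding's inequality to $\Delta_tf$. For (iii), add the local functions $G_t/B$ to the list. Then
$$|a_t-1|\le|\eta_t^NG_t-\eta_tG_t|+BJ_t/N\le\Gamma^c/\sqrt N\le\theta.\qquad\square$$

Below, Lemma 2 is always applied to the list of local functions that appear in the argument.

A *defect* is an inadmissible line whose parent line is admissible. Every inadmissible line is a defect, or descends from one with the same root. Let $d_t$ be the number of defects at time $t$. For $(t-B)^+\le r<t\le\zeta$, define
$$\lambda_{r,t}=\int\nu_r(dx)\,\big[G_r\mathbf M^\circ(G_{r+1}\cdots G_{t-1}\mathbf M^\circ\mathbf 1_{A_t^c})\big](r,x),$$
where the integrand is evaluated at the tour $(r,x)$. Splitting according to the last mark gives $k_t=\sum_r\eta_r(b_r)\lambda_{r,t}$. Hence
$$k_t\le\sum_r\lambda_{r,t}\le Bk_t.\tag{4}$$

**Lemma 3.** *For $t\le\zeta$, $\mathbb E[d_t\mathbf 1_{\Omega_{t-1}}]\le2BNk_t$.*

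*Proof.* Let $d_{r,t}$ count the defects at time $t$ whose last mark is at $r$. Their ancestors at times $r\le s<t$ are admissible, so $g_s/\gamma_s=G_s$ along them. Given the particles up to time $s$, the mean of $a_s\eta_{s+1}^Nf$ is $\eta_s^N(g_s\mathbf Mf)/\gamma_s$. Iterating down to time $r$ gives
$$\mathbb E[a_r\cdots a_{t-1}d_{r,t}]\le N\lambda_{r,t}.$$
On $\Omega_{t-1}$ the product $a_r\cdots a_{t-1}$ is at least $1/2$. Sum over $r$ and use (4). $\square$

## B. Proof of Theorem 1

Take $B=4R$. Let $\tau$ be the first $t\le\zeta$ with $k_0+\dots+k_t>N^{-3/4}$, and put $\tau=\infty$ if there is none. Call the record *good* if $\zeta=\tau=\infty$.

**Step 1: inadmissible lines are few.** Let $D$ be the sum of $d_t\mathbf 1_{\Omega_{t-1}}$ over the times with $t\le\zeta$ and $t<\tau$. Lemma 3 gives
$$\mathbb ED\le2BN^{1/4}.\tag{5}$$
Let $\mathcal E$ be the union of $\{D>\sqrt N/R\}$ and the exceptional event of Lemma 2. Then $\mathbb P[\mathcal E]\le\Gamma^cN^{-1/4}$.

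Work on $\mathcal P\setminus\mathcal E$, and consider such a time $t$. If $\Omega_{t-1}$ holds, then $D$ counts all defects up to time $t$. The inadmissible lines at time $t$ thus belong to at most $D$ families. By (T2),
$$J_t\le RD\le\sqrt N.\tag{6}$$
Lemma 2(iii) and induction show that $\Omega_{t-1}$ and (6) hold at all these times. They also show that $\Omega_t$ holds for $t<\zeta\wedge\tau$.

**Step 2: an irregular time is detected.** Suppose $\zeta<\tau$, and put $t=\zeta$. If the first condition in (1) fails, then Lemma 2(ii) and (6) give, on $\mathcal P\setminus\mathcal E$,
$$\frac{\eta_t^N(g_t)}{\bar g(Y_t)}\le\frac{\eta_t^N(g_t\mathbf 1_{A_t})}{\bar g(Y_t)}+\frac{J_t}N\le\frac1B+\frac{\Gamma^c}{\sqrt N}<\frac1R.$$
This contradicts (T1). If the second condition fails, Lemma 2(ii) applied to $b_rb_t$ contradicts (T3). Hence $\mathcal P\subset\mathcal E$.

**Step 3: a large loss of mass is detected.** Suppose $\tau<\infty$. Define a random forest as follows.

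- At each time $r<\tau$, roots appear as a Poisson process of intensity $N\nu_r/(4B)$.
- A member $e$ at time $s<\tau$ has a Poisson process of unmarked children, of intensity $(1-2\theta)G_s(e)\mathbf M^\circ(e,\cdot)$.

These processes are independent. By (P1), only the tours of the members matter.

*Embedding the forest in the filter.* At each time $t\le\tau$, extend the $N$ new particles to an infinite conditionally i.i.d. sequence. Keep its first $N_t$ terms, where $N_t$ is an independent Poisson variable of mean $(1-\theta)N$. Among these terms, given the past, the unmarked children of each line $e$ form a Poisson process of intensity
$$\frac{(1-\theta)g_{t-1}(e)}{\gamma_{t-1}a_{t-1}}\,\mathbf M^\circ(e,\cdot).$$
The marked terms form a Poisson process of intensity $(1-\theta)N\pi_{t-1}^N(\rho)\,\nu$, or $(1-\theta)N\chi$ if $t=0$. All these processes are independent.

We can therefore obtain generation $t$ of the forest by thinning, as long as three conditions hold: $N_s\le N$ for $s<t$, the event $\Omega_{t-1}$ occurs, and $\pi_{t-1}^N(\rho)\ge1/(2B)$ when $1\le t<\tau$. From the first failure on, complete the forest with independent randomness.

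On $\mathcal P\setminus\mathcal E$ the last two conditions always hold. This follows from Step 1, Lemma 2(i) and $\pi_{t-1}(\rho)=\eta_t(b_t)\ge1/B$. Also $\mathbb P[N_t>N]\le e^{-\theta^2N/2}$. So, except on a further event of probability at most $1/N$, every generation of every tree lies within a family of the filter.

Let $p_r$ be the probability that a tree rooted at time $r$ violates (T2) at some time up to $\tau$. The number of such trees is Poisson, so
$$\mathbb P[\mathcal P\setminus\mathcal E]\le\frac1N+\exp\Big(-\frac N{4B}\sum_{r<\tau}p_r\Big).\tag{7}$$

*A lower bound on $p_r$.* Fix $r<t\le(r+B)\wedge\tau$. For a member $e$ at time $s\in[r,t]$, the mean number of its descendants at time $t$ is $(1-2\theta)^{t-s}H_{s,t}(e)$. This lies between $H_{s,t}(e)/2$ and $B^2$.

Let $Z$ count the descendants, in a given set and at a given time, of a fixed member or of the random root. Offspring are Poisson. The mean number of ordered pairs counted by $Z$ with last common ancestor $e$ is therefore the square of the mean contribution of $e$ to $Z$. That contribution is at most $B^2$, and at most $B$ generations are involved. Hence $\mathbb EZ^2\le(1+B^3)\mathbb EZ$. The Paley–Zygmund inequality gives
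$$\mathbb P[Z>\mathbb EZ/2]\ge\mathbb EZ/(8B^3).\tag{8}$$

The mean number of defects in the tree at time $t$ is at least $\lambda_{r,t}/2$. Each has either age $B$, or an ancestor with $H_{s,t}>B$ at some time $s\in[r,t)$. One of these at most $B+1$ kinds has mean number at least $\lambda_{r,t}/(4B)$.

- If it is the kind with age $B$, then (8) gives $p_r\ge\lambda_{r,t}/(32B^4)$.
- Otherwise, the mean number of members at time $s$ with $H_{s,t}>B$ is at least $\lambda_{r,t}/(4B^3)$. By (8), one exists with probability at least $\lambda_{r,t}/(32B^6)$. Its mean number of descendants at time $t$ exceeds $B/2=2R$. By (8) again, it has more than $R$ of them with probability at least $1/(16B^2)$.

In both cases $p_r\ge\lambda_{r,t}/(512B^8)$. Sum over $r$ and the at most $B$ values of $t$ for each $r$. By (4) and the definition of $\tau$,
$$\sum_{r<\tau}p_r\ge\frac{N^{-3/4}}{512B^9}.$$
The right side of (7) is thus at most $2/N$. Together with Step 2, this proves
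$$\mathbb P[\mathcal P\mid Y_{0:T}]\le\Gamma^cN^{-1/4}\quad\text{for every record that is not good.}\tag{9}$$

**Step 4: removed paths remain improbable.** We now average over the record. This is the only use of (A3) in this proof. By (P1), the event $\{t\le\zeta,\ t<\tau\}$ is determined by $Y_{0:t-1}$. On this event,
$$\mathbb P[\mathcal A_{t-1}\setminus\mathcal A_t\mid Y_{0:t-1}]\le k_t.$$
Summing over the first time at which the true path is inadmissible gives
$$\mathbb E\big[\mathbf 1_{\rm good}\,\mathbb P[\mathcal A_T^c\mid Y_{0:T}]\big]\le\mathbb E\sum_{t\le\zeta,\ t<\tau}k_t\le N^{-3/4}.\tag{10}$$

**Step 5: conclusion.** Fix a good record and put $t^*=(t+\ell)\wedge T$. Then $\hat\Pi_tf_t=\pi_{t^*}^Nf_t$, and $f_t$ is local at time $t^*$ because $R+\ell\le\Gamma^4$. On $\mathcal P\setminus\mathcal E$, Step 1 and Lemma 2(i) give
$$\max_t|\hat\Pi_tf_t-\pi_{t^*}f_t|\le\Gamma^c/\sqrt N.$$
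Lemma 1(i) gives $|\pi_{t^*}f_t-\pi_Tf_t|\le3/N$. Since $\pi_T$ is the posterior conditioned on $\mathcal A_T$,
$$|\pi_{t^*}f_t-\Pi f_t|\le3/N+\mathbb P[\mathcal A_T^c\mid Y_{0:T}].\tag{11}$$
By (10) and Markov's inequality, the good records on which the last term exceeds $N^{-1/2}$ have probability at most $N^{-1/4}$. Combining this with (9) proves the theorem. $\square$

## C. Proof of Theorem 2

For (ii), apply Theorem 1 to $Q^kh$, $(Q^kh)^2$ and $Q^k(h^2)$, for the $R+1$ values of $k$. Then apply Hoeffding's inequality to the draws of the algorithm, given the filter, and use the invariance of $\Pi$ under $Q$. We turn to (i).

**The error of the independent chains.** Condition on the filter and on $K$. The $N$ final values of $h$ are then i.i.d. in $[0,1]$, with mean $\mu=\hat\Pi_{t_0}Q^Kh$ and some variance $\varsigma^2$.

Goldstein (2010) proves the following for i.i.d. centred variables with variance $\varsigma^2>0$ and third absolute moment $\mu_3$. The Wasserstein-1 distance between their standardized sum and $\mathcal N(0,1)$ is at most $\mu_3/(\varsigma^3\sqrt N)$. Here $\mu_3\le\varsigma^2$. On an extended probability space, there is thus a standard normal $Z$ with
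$$\mathbb E|\sqrt N(\hat h-\mu)-\varsigma Z|\le N^{-1/2}.$$

Let $S^2$ be the empirical second moment about $\mu$. Then $|S-\hat\sigma|\le|\hat h-\mu|$ and $\mathbb E(S-\varsigma)^2\le\mathrm{Var}(S^2)/\varsigma^2\le1/N$. Hence $\mathbb E|\hat\sigma-\varsigma|\le2N^{-1/2}$. Markov's inequality now gives
$$\mathbb P\big[\sqrt N|\hat h-\mu|>z\hat\sigma+\varepsilon/2\big]\le2\Phi(-z)+\frac{4(1+z)}{\varepsilon\sqrt N}.\tag{12}$$
This is also true, trivially, if $\varsigma=0$.

**The error inherited from the filter.** Fix a good record and $k\in\mathcal K$. Put
$$t=(t_0+\ell)\wedge T,\quad u=(t_0-R)^+,\quad f=Q^kh,\quad\bar f=f-\pi_tf,\quad v=\pi_t\bar f^2.$$
Enlarge $\mathcal E$, keeping its probability at most $\Gamma^cN^{-1/4}$, so that $|v_k-v|\le\Gamma^cN^{-1/4}$ on $\mathcal P\setminus\mathcal E$ for every $k$. This is possible by Lemma 2(i) and Hoeffding's inequality. On $\mathcal P\setminus\mathcal E$, the value $k$ can then be selected only if
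$$v\le\delta+\Gamma^cN^{-1/4}.\tag{13}$$

Assume (13), and consider the expansion (2) on $\mathcal P\setminus\mathcal E$. By (3), the terms with $s<u-2\Gamma^3$ add up to at most $\Gamma^c/N$. By (3), (5) and (6), the terms containing $J_s$ have total expectation at most $\Gamma^cN^{-3/4}$.

At most $\Gamma^4$ values of $s$ remain, and for them $(a_s\cdots a_t)^{-1}\le3$. Put $\psi_s=G_sL_{s,t}\bar f$. The Cauchy–Schwarz inequality and Lemma 1(ii) give
$$\eta_s\psi_s^2\le B\,\pi_s\big(L_{s,t}1\cdot L_{s,t}\bar f^2\big)\le2B^5v.$$
The function $\psi_s$ is bounded by $2B^5$. It does not depend on coordinates before time $u\wedge(s-B)$. For $s\ge1$, the function $\mathbf M\psi_s^2/(4B^{10})$ is therefore local at time $s-1$. By Lemma 2(i), on $\mathcal P\setminus\mathcal E$,
$$\pi_{s-1}^N\mathbf M\psi_s^2\le2B^5v+\Gamma^c/\sqrt N.$$
The left side is determined by the past, and it bounds $N$ times the conditional variance of $\Delta_s\psi_s$. For $s=0$ that role is played by $\eta_0\psi_0^2$. Hence
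$$\mathbb E\big[|\Delta_s\psi_s|\mathbf 1_{\mathcal P\setminus\mathcal E}\big]\le\Gamma^c(v^{1/2}+N^{-1/4})/\sqrt N.$$

Sum over $s$ and over the values of $k$ satisfying (13). Then use (11) with $\Pi f=\Pi h$, and average over the record using (10). We obtain
$$\sqrt N\,\mathbb E\big[|\mu-\Pi h|\,;\ \text{good record},\ \mathcal E^c,\ I\text{ returned}\big]\le\Gamma^c(\delta^{1/2}+N^{-1/8}).$$
Markov's inequality at level $\varepsilon/2$, together with (9), (12) and the bound on $\mathbb P[\mathcal E]$, proves (i). $\square$

## D. Proof of Theorem 3

We now use the trimmed model with $B$ much smaller than $R$.

**Lemma 4.** *Suppose that, for some $B\ge2$, the record satisfies $\zeta=\infty$ and $\sum_tk_t\le N^{-2}$. If $R\ge24B^3\ln\{N(T+1)\}$, then $\mathbb P[\mathcal P\mid Y_{0:T}]\ge1-\Gamma^c/N$.*

*Proof.* By Lemma 3, $\sum_td_t\mathbf 1_{\Omega_{t-1}}=0$ except with probability $2B/N$. Outside this event and that of Lemma 2, induction shows that all lines are admissible and that $\Omega_T$ holds. In particular, all ages are less than $B\le R$.

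We have $\eta_t(b_rb_t)\ge B^{-2}$ for all $r\le t$. For $t-r\le B$ this follows from (1). For $t-r>B$, condition on $b_t=1$ and on the last mark at or before $r+B$, then use (P3) and (1). Lemma 2(ii) now gives (T1) and (T3).

It remains to bound the sizes of the families. Fix a root at time $r$ and a time $t<r+B$. For $r\le j\le t$, let $Z_j$ be the sum of $H_{j,t}$ over the members of its family at time $j$ whose earlier ancestors in the tour are admissible.

Given the past, $Z_{j+1}$ is a sum of independent terms in $[0,B^2]$, with total mean $Z_j/a_j$. For $0\le\alpha\le B^{-3}$, on $\Omega_j$,
$$\mathbb E[e^{\alpha Z_{j+1}}\mid\text{past}]\le\exp\Big\{\frac{e^{\alpha B^2}-1}{B^2}\,\frac{Z_j}{a_j}\Big\}\le\exp\{\alpha(1+1/B)^2Z_j\}.$$
Start from $\alpha=1/(8B^3)$ and iterate fewer than $B$ times. Since $(1+1/B)^{2B}<8$ and $Z_r\le B^2$,
$$\mathbb P[Z_t>R,\ \Omega_T]\le2e^{-R/(8B^3)}\le2\{N(T+1)\}^{-3}.$$
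When all lines are admissible, $Z_t$ is the size of the family. A union bound over at most $BN(T+1)$ choices completes the proof. $\square$

**Proof of (i).** Without trimming, the functions $H_{s,t}$ are bounded and the left sides in (1) are positive. There are finitely many of them. For a large fixed $B>T$, nothing is trimmed and every time is regular. Lemma 4 applies. $\square$

**Proof of (ii).** Here $C$ depends only on $\kappa$ and the parameters of the signal. Let $\bar\eta_t$ be the untrimmed law of the marked path given $Y_{0:t-1}$. Set $\beta_{t,t}=1$ and $\beta_{s,t}=g_sM\beta_{s+1,t}$. We claim that, for every record, every $s\le t$ and every $r\le t$,
$$\beta_{s,t}(x)\le V(x)\,\bar\eta_s(\beta_{s,t}),\qquad\bar\eta_t(b_rb_t)\ge1/C.\tag{14}$$
Here $V\equiv C$ under (S1), and $V(x)=C(1+|x|)^C$ under (S2).

For $r<t$ we have
$$\bar\eta_t(b_rb_t)=\bar\eta_r(b_r)\,\frac{\nu_r(\beta_{r,t})}{\bar\eta_r(\beta_{r,t})}\,\omega_{r,t},\tag{15}$$
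where $\omega_{r,t}$ is the mean of $\rho$ under the filter at time $t-1$ restarted from $\nu_r$ at time $r$. For $r\ge1$, $\bar\eta_r(b_r)$ is also a filter mean of $\rho$. Under (S1) these means equal $\sigma_-$, and $\sup\beta_{s,t}/\inf\beta_{s,t}\le\kappa\sigma_+/\sigma_-$. This gives (14).

Under (S2), put $\Lambda=\kappa/\{\sigma(1-|\phi|)\}$. We show by backward induction on $s$ that $\ln M\beta_{s,t}$ is $\Lambda$-Lipschitz. This is clear for $s=t$. For $s<t$, its derivative at $x$ is $\phi/\sigma$ times the mean of the density in $w$ proportional to
$$e^{-w^2/2}\,(g_s\,M\beta_{s+1,t})(\phi x+\sigma w).$$
Without the factor $g_s$, this law lies between $\mathcal N(-\Lambda\sigma,1)$ and $\mathcal N(\Lambda\sigma,1)$ in likelihood ratio order. By quantile coupling, it is the law of a standard normal variable plus a term bounded by $\Lambda\sigma$. The factor $g_s$ reweights this coupling by a density at most $\kappa$. The mean is therefore at most $\Lambda\sigma+\kappa$ in absolute value. Since $|\phi|(\Lambda+\kappa/\sigma)\le\Lambda$, the induction closes.

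Driving two copies of the signal by the same noise for $j\ge0$ steps now gives
$$\beta_{s,t}(x)\le\kappa^{j+1}\exp(\Lambda|\phi|^j|x-x'|)\,\beta_{s,t}(x').\tag{16}$$

Next, $F(x)=e^{\Lambda|x|}$ satisfies $MF\le CF^{|\phi|}$. By Jensen's inequality, successive predictive laws satisfy $\mu_{t+1}F\le C(\kappa\mu_tF)^{|\phi|}$. All predictive and filtering laws started from $\chi$ or $\nu$ therefore give $F$ a mean at most $C$. They thus give $\rho$ a mean at least $1/C$.

By (16) with $j=0$, both $\bar\eta_s(\beta_{s,t})$ and $\nu_s(\beta_{s,t})$ are within a factor $C$ of $\beta_{s,t}(0)$. With (15), this proves the second part of (14). Taking $j$ of order $\ln(2+|x|)$ in (16) proves the first.

In both cases, the probability that the true chain has $B$ consecutive unmarked steps, starting at a given time, is at most $Ce^{-B/C}$. This is immediate under (S1). Under (S2), the function $F_0(x)=1+\epsilon x^2$ satisfies
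$$\mathbf M^\circ F_0\le1-\rho(x)+\epsilon(\phi^2x^2+\sigma^2)\le(1-1/C)F_0$$
for a small enough $\epsilon>0$, which gives the claim.

Put $q=\{N(T+1)\}^{-3}$. Let $\mathcal U$ be the event that the true path has age less than $B$ and satisfies $V(X_t)\le B/2$ at all times. Choose $B=\lceil C[\ln\{N(T+1)\}]^C\rceil$ large enough that $\mathbb P[\mathcal U^c]\le q^2$. By Doob's maximal inequality, with probability at least $1-q$ the record satisfies
$$\mathbb P[\mathcal U^c\mid Y_{0:t}]\le q\quad\text{for all }t.$$

Fix such a record. We show by induction that every time $t$ is regular and that $\mathcal U$ implies $\mathcal A_t$. Suppose this holds before time $t$. The product $\gamma_0\cdots\gamma_{t-1}$ is the likelihood of $Y_{0:t-1}$ multiplied by $\mathbb P[\mathcal A_{t-1}\mid Y_{0:t-1}]\ge1-q$. By (14),
$$H_{s,t}\le\frac{\beta_{s,t}}{\gamma_s\cdots\gamma_{t-1}}\le\frac{\beta_{s,t}}{(1-q)\,\bar\eta_s(\beta_{s,t})}\le2V.$$
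Hence $\mathcal U$ implies $\mathcal A_t$, and $k_t\le2q$. Moreover, $\gamma_t\ge(1-2q)\bar g(Y_t)/\kappa$ and $\eta_t(b_rb_t)\ge1/C-q$. Since $N\ge\Gamma\ge B$, the time $t$ is regular when the constant in $B$ is large enough.

Thus $\zeta=\infty$ and $\sum_tk_t\le N^{-2}$. Lemma 4 completes the proof. $\square$
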